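# The Narrowest Normal Confidence Intervals in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from bandit experiments are often reweighted so that a studentized statistic becomes asymptotically normal. Hadad, Hirshberg, Zhan, Wager and Athey asked which other estimators support normal inference, and how narrow the resulting intervals can be in the worst case. We answer both questions without assuming that the design stabilizes. Our main result is a complete class theorem for batched experiments: every asymptotically normal procedure, however nonlinear or randomized, is matched in worst-case expected width by a linear estimator with non-anticipating weights. The resulting bound persists for some algorithms that are fully known to the analyst. For fully sequential experiments in which two compared arms each receive at least a fraction $\varepsilon$ of the sample, the optimal variance inflation for their difference is exactly $1+\frac12\log\frac{1-\varepsilon}{\varepsilon}$. It becomes exactly $1/(2\varepsilon)$ as soon as a third arm is available. For decaying assignment probabilities, we quantify the trade-off between width and the accuracy of the normal approximation.

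## 1. Introduction

Adaptive experiments move observations toward the arms that look promising. As a result, sample means need not be normal, even in large samples. Hadad et al. (2021) restored normality with weights that spend a fixed budget of variance as the data arrive. They closed by asking for an optimality theory, and in particular for the smallest worst-case expected width of a normal confidence interval. The usual efficiency theory does not apply, because the information in the experiment stays random in the limit.

An example shows what is at stake. An algorithm gives the first 1% of its sample to arm 1 and the next 1% to arm 2, and is then free to adapt. In the run we observe, it gives 49% to arm 1 and the final 49% to arm 2. We want an interval for the treatment effect whose studentized statistic is normal whichever algorithm made these choices. If there are only two arms, we will construct one that is 1.82 times as wide as the naive interval. If a third arm was available, then every such interval is asymptotically at least 7.07 times as wide on this schedule, although the third arm was never used.

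In this paper we develop the theory behind these numbers. Section 2 shows that normality forces any procedure to contain a system of non-anticipating weights, which reduces the efficiency bound to a convex program. Section 3 solves the problem for treatment effects. Section 4 treats the decaying assignment probabilities studied by Hadad et al. Section 5 reviews earlier work, and the appendices contain a general version of the main theorem and all proofs.

## 2. Normal Inference with Adaptively Collected Data

There are $K\ge2$ arms and $T$ periods. The potential outcomes $(Y_t(w))_w$ are i.i.d. across periods, with means $Q(w)$ and a common unknown variance $\sigma^2$. Their law belongs to the class $\mathcal P$ defined by $\sigma^2\ge1/C_0$ and $\mathbb E(Y_t(w)-Q(w))^4\le C_0$, for a fixed $C_0\ge3$.

A *design* chooses assignment probabilities $e_t(\cdot)$ from the past, including any random numbers it has drawn. It then draws $W_t\sim e_t$ and observes $Y_t=Y_t(W_t)$. Probabilities may be zero or one. The *log* is $(e_t,W_t,Y_t)_{t\le T}$, and $N_w$ is the number of observations on arm $w$.

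The target is $\psi=\sum_wa_wQ(w)$, with $a\ne0$. A *procedure* maps the log and an independent random seed to an estimate $\hat\psi$ and a standard error $\hat s>0$. It may depend on $T$ and on a class $\mathcal D$ of designs, but not on which member of $\mathcal D$ was run. Its *normal error* and *relative width* are

$$\sup_{\mathcal D,\mathcal P}\ \sup_z\Big|\mathbb P\Big(\frac{\hat\psi-\psi}{\hat s}\le z\Big)-\Phi(z)\Big|\qquad\text{and}\qquad\sup_{\mathcal D,\mathcal P}\ \mathbb E\Big[\frac{\hat s}{s^\circ}\Big],$$

where $s^\circ=\sigma(\sum_{w:a_w\ne0}a_w^2/N_w)^{1/2}$ is the naive standard error. A sequence of procedures is *asymptotically normal* if its normal error tends to zero. We say that the *optimal width* is $\rho$ if all such sequences have relative width at least $\rho-o(1)$ and one of them attains $\rho+o(1)$.

Throughout, $\xi$ is an independent standard normal variable. Estimates $\hat\sigma$ are raised to $C_0^{-1/2}$ if they fall below it.

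### 2.1 Weight plans

A *menu* is a finite rooted tree. Each non-root node $v$ is a batch of $\tau_vT$ periods (up to rounding) with assignment probabilities $e_v$, and siblings have different probabilities. A path $g$ from the root to a leaf is a *schedule*, and its batch lengths satisfy $\sum_{v\in g}\tau_v=1$. A design on the menu chooses each batch after seeing the previous ones, by any rule.

A *plan* consists of vectors $c_v\in\mathbb R^K$ and numbers $b_g\ge0$ such that, for every schedule $g$,

$$\sum_{v\in g}c_v=b_g\,a,\qquad U_g:=\sum_{v\in g}\sum_w\frac{c_v(w)^2}{\tau_ve_v(w)}\le1.\tag{1}$$

We require $c_v(w)=0$ when $e_v(w)=0$, and omit such terms. The first condition is *balance* and the second is a *variance budget*. The weights are non-anticipating because $c_v$ is shared by all schedules through $v$.

Let $\bar Y_v(w)$ be the mean outcome of arm $w$ in batch $v$ (zero if there is no such outcome), and let $\hat\sigma^2$ be the pooled within-arm variance of the first batch. When schedule $g$ is realized, the plan reports

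$$\hat\psi=\frac1{b_g}\Big(\sum_{v\in g}\sum_wc_v(w)\bar Y_v(w)+\hat\sigma\sqrt{\frac{1-U_g}T}\,\xi\Big),\qquad\hat s=\frac{\hat\sigma}{b_g\sqrt T}.\tag{2}$$

### 2.2 A complete class theorem

**Theorem 1.** *Let $\mathcal D$ consist of all designs on a menu.*

*(a) For every plan with all $b_g>0$, the procedure (2) is asymptotically normal.*

*(b) Take any asymptotically normal sequence of procedures and any Gaussian law in $\mathcal P$. Every subsequence has a further subsequence, and a plan, such that when any schedule $g$ is run as a fixed design,*

$$\frac{\sigma}{\sqrt T\,\hat s}\xrightarrow{d}B_g\quad\text{with}\quad\mathbb EB_g=b_g.$$

*In particular, $\liminf\sqrt T\,\mathbb E\hat s\ge\sigma/b_g$ for all $g$.*

Thus a single plan is at least as narrow as the given procedure on every schedule. Since the width of (2) depends asymptotically only on the schedule, plans suffice for worst-case comparisons, whether of raw or of relative width. Put $s_g^2=\sum_{w:a_w\neq0}a_w^2/\sum_{v\in g}\tau_ve_v(w)$, and assume it is finite.

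**Corollary 2.** *The optimal width on a menu is*

$$\rho^*=\Big(\max_{\text{plans}}\ \min_g\ b_gs_g\Big)^{-1}.$$

This is a second-order cone program. For an arm value $Q(1)$, we may replace $c_v(1)$ by its absolute value and discard the other coordinates. If the last batch samples arm 1, we may also spend any remaining budget there. Neither step decreases $b_g$, and the result is a batchwise stick-breaking rule. So for arm values, the family introduced by Hadad et al. cannot be improved upon in this sense.

### 2.3 Known algorithms

One might suspect that the bound only reflects the analyst's ignorance of the algorithm. In general it does not.

**Theorem 3.** *Fix a menu on $K$ arms with optimal width $\rho^*$. There are designs $\pi_T$ on $K+2$ arms, following a schedule of the menu in all but $O(\sqrt T)$ periods, with the following property. Every sequence of procedures that is asymptotically normal for the one-element classes $\mathcal D=\{\pi_T\}$ has relative width at least $\rho^*-o(1)$.*

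The design reads its decision rule from the means of the two extra arms. It does so in a way that reveals only the decisions actually taken.

## 3. Estimating Treatment Effects

Let $\Delta=Q(1)-Q(2)$ and $0<\varepsilon<1/2$. Let $\mathcal C(\varepsilon)$ contain all designs that always give arms 1 and 2 at least $\varepsilon T$ observations each. These designs need not be batched or randomized.

Suppose first that $K=2$. Draw a row of $T$ slots. Enter the outcomes of arm 1 from the left and those of arm 2 from the right, each in order of arrival, and call the filled row $X_1,\dots,X_T$. Let $G(x)=\sqrt{x(1-x)}$ on $[\varepsilon,1-\varepsilon]$, extended linearly to $G(0)=G(1)=0$. With $\gamma_i=G(i/T)-G((i-1)/T)$, define

$$\hat\psi=\frac{\sum_i\gamma_iX_i}{G(N_1/T)},\qquad\hat s=\frac{\hat\sigma\,\|\gamma\|_2}{G(N_1/T)},\tag{3}$$

where $\hat\sigma^2$ is the sample variance of the first $\lceil\varepsilon T\rceil$ outcomes of arm 1.

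The weights on the two arms sum to $G(N_1/T)$ and $-G(N_1/T)$, so they are balanced wherever the arms meet. Every slot is used exactly once, so the total variance is deterministic. For Gaussian outcomes with known $\sigma$, the studentized statistic is exactly standard normal under every design in the class.

**Theorem 4.** *The optimal width $\rho$ for $\Delta$ over $\mathcal C(\varepsilon)$ satisfies*

$$\rho^2=\begin{cases}1+\dfrac12\log\dfrac{1-\varepsilon}\varepsilon,&K=2,\\[2ex]\dfrac1{2\varepsilon},&K\ge3.\end{cases}$$

*For $K=2$ it is attained by (3). For $K\ge3$ it is attained by comparing only the first $\lceil\varepsilon T\rceil$ outcomes of each arm.*

| $\varepsilon$ | 0.25 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| Optimal width, two arms | 1.24 | 1.45 | 1.82 | 2.11 |
| Optimal width, three or more arms | 1.41 | 2.24 | 7.07 | 22.36 |

The difference has a simple source. With two arms, starving one arm means sampling the other, and those observations can cancel weight that was committed earlier. This is why the weights in (3) change sign once an arm has half the sample. A third arm removes that opportunity.

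The change of sign is essential. We show in Appendix B.3 that plans with $c_v(1)\ge0$ can be forced to have $\rho^2$ arbitrarily close to $1/(4\varepsilon)$ or larger, even when $K=2$. So nonnegative weights, which suffice for arm values, do not suffice for treatment effects.

The construction (3) also covers $\psi=Q(1)$, for any $K$. Take $G(x)=\sqrt x$ on $[\varepsilon,1]$, extended linearly to $G(0)=0$, and fill the slots beyond $N_1$ with independent $\mathcal N(0,\hat\sigma^2)$ draws.

## 4. Decaying Assignment Probabilities

Hadad et al. work with designs satisfying $e_t(w)\ge\kappa t^{-\alpha}$. Fix $0<\alpha<1$ and $0<\kappa\le1/K$, and impose this floor on every arm. The ratio between the largest and smallest possible sample sizes now grows with $T$, and the best width depends on how accurately normal the statistic must be. Let $\rho_T(\delta)$ be the infimum of the relative width over procedures with normal error at most $\delta$ on this class.

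**Theorem 5.** *Let the target be $Q(1)$ or $\Delta$, and let $\delta=\delta_T\to0$.*

*(a) If $\delta\ge(\log T)^{-\beta}$ for some $\beta<1/2$, then*
$$\rho_T(\delta)\asymp\frac{\sqrt{\log\log T}}{\delta}.$$

*(b) If $T^{-(1-\alpha)/9}\le\delta=o((\log T)^{-1/2})$, then $\rho_T(\delta)^2\sim\frac\alpha4\log T$ for $Q(1)$, and $\rho_T(\delta)^2\sim\frac\alpha2\log T$ for $\Delta$ with $K=2$.*

*(c) For $\Delta$ with $K\ge3$,*
$$\rho_T(\delta)\gtrsim\min\{1/\delta,\ T^{\alpha/2}\}.$$
*When $\delta\ge T^{-\alpha/2}$, this is sharp up to a factor of order $\sqrt{\log\log T}$.*

By (a), asymptotic normality is possible with relative width at most $r_T$ if and only if $r_T/\sqrt{\log\log T}\to\infty$. That rate is reached by masking the sample means with Gaussian noise, at the cost of very slow convergence. By (b), once the error must be small compared with $(\log T)^{-1/2}$, weighting is optimal including the constant, and a polynomially small error costs nothing more. By (c), a treatment effect among three arms has no such plateau: a polynomially small error requires a polynomially wider interval.

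## 5. Related Literature

Variance-stabilizing weights were developed by Luedtke and van der Laan (2016), Hadad et al. (2021) and Zhang, Janson and Murphy (2020). Khamaru et al. (2021) obtain normality by online debiasing. Ying, Khamaru and Zhang (2023) index weights by an arm's running count and obtain variance inflation of order $\log N$, up to iterated logarithms. The one-arm version of (3) is a variant of their estimator, and we do not claim a logarithmic upper bound for arm values as new. For treatment effects, the preferred estimator of Hadad et al. requires a ratio of variances to converge. Van den Akker, Werker and Zhou (2025) point out that this condition fails near ties.

The closest optimality result is the convolution theorem of Shen et al. (2026), which assumes that the design stabilizes in the direction of the target. Chen and Andrews (2023) find optimal procedures under the different requirement of conditional coverage. Khamaru et al. give lower bounds for arbitrary intervals in adaptive linear regression. For bandit arms, coverage alone costs only an iterated logarithm (Howard et al., 2021), and Vovk and Wang (2026) show that this cost is unavoidable. Bounds for arbitrary intervals therefore cannot detect the larger cost of normality found here.

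We borrow several ideas. The passage to a Gaussian limit follows Hirano and Porter (2023). Variance spending goes back to Fisher (1998). Our switching argument adapts the conditional error principle of Müller and Schäfer (2001), whose necessity for flexible tests was observed by Jennison and Turnbull (2003). Robertson and Wason (2019) use a related invariance principle to reweight tests in response-adaptive trials. The proof of Theorem 3 combines additive secret sharing with the classical fact that the ancestor relation of a tree is the intersection of two linear orders.

## 6. Discussion

Requiring normality across adaptive designs imposes three constraints: non-anticipation, balance and a variance budget. Theorem 1 shows that these account for its entire worst-case cost. Several questions remain open.

*What is optimal for one natural algorithm?* Theorem 3 shows that knowing the algorithm need not help, but its algorithm is artificial. We have not determined the best interval tailored to Thompson sampling alone.

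*What happens between the regimes of Theorem 5?* For $\delta=(\log T)^{-1/2+o(1)}$ outside the range of (b), and in part (c), our bounds can differ by a factor of order $\sqrt{\log\log T}$.

*What are the constants for unequal variances?* Theorem 6 below still reduces the problem to a convex program, but the closed forms in Theorem 4 use a common variance.

## References

- Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
- Fisher, L. D. (1998). Self-designing clinical trials. *Statistics in Medicine* 17.
- Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118. arXiv:1911.02768.
- Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. Preprint.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
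- Jennison, C. and Turnbull, B. W. (2003). Mid-course sample size modification in clinical trials based on the observed treatment effect. *Statistics in Medicine* 22.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.
- Müller, H.-H. and Schäfer, H. (2001). Adaptive group sequential designs for clinical trials. *Biometrics* 57.
- Robertson, D. S. and Wason, J. M. S. (2019). Familywise error control in multi-armed response-adaptive trials. *Biometrics* 75.
- Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
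- van den Akker, R., Werker, B. J. M. and Zhou, B. (2025). Valid post-contextual bandit inference. arXiv:2505.13897.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Vovk, V. and Wang, R. (2026). Confidence intervals for causal effects in sequential decision making. arXiv:2605.25687.
- Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.
- Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS*.

## Appendix A. A limit theorem for general adaptive experiments

### A.1 Setting

Attach to the non-root nodes of a finite tree independent data sets, with laws $P_{v,T,h}$ indexed by a local parameter $h\in\mathbb R^d$. A design walks down the tree. The analyst sees the chosen path and the data on it. Assume local asymptotic normality: under $h=0$,

$$\log\frac{dP_{v,T,h}}{dP_{v,T,0}}=h^\top S_{v,T}-\tfrac12h^\top I_vh+o_p(1),\qquad S_{v,T}\xrightarrow d\mathcal N(0,I_v).$$

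The matrices $I_v$ may be singular, and $I_v^+$ denotes the pseudoinverse. The target satisfies $\sqrt T(\psi_T(h)-\psi_T(0))\to a^\top h$, with $a\ne0$. A plan now means

$$c_v\in\operatorname{range}(I_v),\qquad\sum_{v\in g}c_v=b_ga,\qquad b_g\ge0,\qquad U_g:=\sum_{v\in g}c_v^\top I_v^+c_v\le1.$$

A *box* is a product of half-lines $(-\infty,q]$ with nonzero rational endpoints. A *switching design* is given by two schedules $g,g'$ and a box $E$. It runs their common batches, then follows $g$ if the scores $S_{v,T}$ of those batches lie in $E$, and follows $g'$ otherwise.

**Theorem 6.** *(a) For every plan with all $b_g>0$, there is a procedure with $\hat s=1/(b_g\sqrt T)$ whose studentized statistic converges to $\mathcal N(0,1)$ under every $h$ and every sequence of designs.*

*(b) Suppose a studentized statistic converges to $\mathcal N(0,1)$ under every fixed schedule at every $h$, and under every switching design at $h=0$. Then every subsequence has a further subsequence, and a plan, such that under each schedule $g$ at $h=0$ we have $1/(\sqrt T\hat s)\xrightarrow dB_g$ with $\mathbb EB_g=b_g$.*

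### A.2 Specializing the general result

**Multi-armed experiments.** Take Gaussian arms with means $Q+\sigma h/\sqrt T$ and the target $\psi/\sigma$. Then

$$S_{v,T}(w)=\frac1{\sigma\sqrt T}\sum_{t\in v:\,W_t=w}(Y_t-Q(w)),\qquad I_v=\tau_v\operatorname{diag}(e_v),$$

and Theorem 6(b) gives Theorem 1(b). The last assertion there follows from the portmanteau theorem and Jensen's inequality, $\mathbb E[1/B_g]\ge1/b_g$.

**Contextual experiments.** Theorem 6 applies to any smooth finite-dimensional submodel, so it also yields lower bounds for contextual policy evaluation. For example, take two equally likely contexts, two Gaussian arms with unit variance, and the value of always choosing arm 1. Then $a=(\frac12,\frac12)$.

Let the probabilities of arm 1 in the two contexts be $(\frac12,\varepsilon)$ in the first half. In the second half let them be $(\varepsilon,\frac12)$ under $g$ and $(\varepsilon,\varepsilon)$ under $g'$. The budget bounds every weight attached to a probability $\varepsilon$ by $\sqrt\varepsilon/2$. Balance in the second context gives $b_{g'}\le2\sqrt\varepsilon$, and balance in the first gives $b_g-b_{g'}\le2\sqrt\varepsilon$. Hence $\liminf\sqrt T\,\mathbb E\hat s\ge1/(4\sqrt\varepsilon)$ under $g$, although each context has about $T/8$ or more observations on arm 1.

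## Appendix B. Proofs

### B.1 Proofs of Theorems 6 and 1 and Corollary 2

**Overview.** The weight $c_v$ will be the limiting covariance between the studentized statistic and the score of batch $v$. Each constraint on a plan then comes from a separate consequence of normality.

*Proof (Theorem 6(b)).* Generate the data of all nodes, and the analyst's seed, on one probability space. Let $(\hat\psi_g,\hat s_g)$ be the output on path $g$, and put

$$A_{g,T}=\frac{\hat\psi_g-\psi_T(0)}{\hat s_g},\qquad B_{g,T}=\frac1{\sqrt T\,\hat s_g}.$$

The studentized statistic at $h$ is $A_{g,T}-(a^\top h+o(1))B_{g,T}$.

**Passing to the limit.** The joint laws at $0$ and $h$ are mutually contiguous. So the studentized statistics at $h=0$ and $h=a$ are both tight under $h=0$, and hence so is $B_{g,T}$. Along a subsequence, all the variables $A_{g,T},B_{g,T},S_{v,T}$ converge jointly under $h=0$ to limits $A_g,B_g,S_v$, with law $\mathbb P_0$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), under $h$ they converge to the law $\mathbb P_h$ with density

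$$L_h=\exp\sum_v\big(h^\top S_v-\tfrac12h^\top I_vh\big)$$

relative to $\mathbb P_0$. Therefore

$$A_g-(a^\top h)B_g\sim\mathcal N(0,1)\quad\text{under }\mathbb P_h.\tag{4}$$

By Cauchy–Schwarz, $\mathbb E_0(A_g-\|a\|^2B_g)^2\le(3\,\mathbb E_aL_a^{-2})^{1/2}<\infty$. Thus $B_g\in L^2(\mathbb P_0)$. Set $b_g=\mathbb E_0B_g\ge0$.

**Non-anticipation.** Let $S$ collect the scores of the batches common to $g$ and $g'$. The boundary of a box $E$ has probability zero. For bounded continuous $\phi$, normality under the switching design and under $g'$ gives

$$\mathbb E_0[1_E(S)\phi(A_g)]+\mathbb E_0[1_{E^c}(S)\phi(A_{g'})]=\mathbb E\phi(\xi)=\mathbb E_0\phi(A_{g'}).$$

So $\mathbb E_0[1_E(S)\phi(A_g)]=\mathbb E_0[1_E(S)\phi(A_{g'})]$. Boxes determine finite measures, so $(S,A_g)$ and $(S,A_{g'})$ have the same law. It follows that $c_v:=\mathbb E_0[A_gS_v]$ is the same for all schedules $g$ through $v$. It lies in the range of $I_v$, because $S_v$ does.

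**Balance.** By (4), $\mathbb E_0[(A_g-(a^\top h)B_g)L_h]=0$ for all $h$. The map $h\mapsto L_h$ is differentiable in $L^2(\mathbb P_0)$, with gradient $\sum_vS_v$ at zero. Scores of nodes outside $g$ are independent of $A_g$. Differentiating at zero therefore gives $\sum_{v\in g}c_v=b_ga$.

**Budget.** The scores are independent, so the projection of $A_g$ on their linear span is $\sum_{v\in g}c_v^\top I_v^+S_v$. Its variance is $U_g$, which is at most $\mathbb E_0A_g^2=1$. ∎

**Lemma 7.** *Let $X_{v,T}$ be a function of the data of batch $v$, with $X_{v,T}\xrightarrow d\mathcal N(0,u_v)$. Suppose $U_g=\sum_{v\in g}u_v\le1$ for all $g$. Then under any sequence of designs, with $g$ the realized schedule,*

$$\sum_{v\in g}X_{v,T}+\sqrt{1-U_g}\,\xi\xrightarrow d\mathcal N(0,1).$$

*Proof.* Fix $\lambda$, and let $\eta=\max_v|\mathbb Ee^{i\lambda X_{v,T}}-e^{-\lambda^2u_v/2}|$, which tends to zero. Let $\bar u_v$ be the sum of the variances along the path up to and including $v$. Condition on everything through batch $v$. We claim that the sum of the later terms, including the noise, has characteristic function within $\eta\cdot\operatorname{height}(v)$ of $e^{-\lambda^2(1-\bar u_v)/2}$.

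This is exact at a leaf. Suppose it holds at every child $v'$ of $v$. The approximating value at $v'$ is nonrandom, and batch $v'$ is independent of the decision to run it. So multiplying by $e^{i\lambda X_{v',T}}$ and averaging adds at most $\eta$ to the error, whichever child is chosen. The claim at the root proves the lemma. ∎

*Proof (Theorem 6(a)).* Take $\hat\psi=\psi_T(0)+\hat s\,(\sum_{v\in g}c_v^\top I_v^+S_{v,T}+\sqrt{1-U_g}\,\xi)$. By balance, its studentized statistic at $h$ is, up to $o(1)$, the sum in Lemma 7 with $X_{v,T}=c_v^\top I_v^+(S_{v,T}-I_vh)$. These variables have the required limits by Le Cam's third lemma. ∎

*Proof (Theorem 1(a)).* Along any sequence of laws in $\mathcal P$, apply Lemma 7 to

$$X_{v,T}=\sqrt T\sigma^{-1}\sum_wc_v(w)(\bar Y_v(w)-Q(w)),$$

using Lyapunov's theorem given the assignments in batch $v$. Balance and $\hat\sigma/\sigma\to1$ in $L^2$ complete the proof. ∎

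*Proof (Corollary 2).* On each schedule, $\sigma/(\sqrt Ts^\circ)$ is bounded and converges in probability to $1/s_g$. So (2) has relative width at most $\max_g1/(b_gs_g)+o(1)$. A best plan exists by compactness. It has all $b_g>0$, since a sufficiently small positive value of $\min_g b_g$ is feasible: put a small multiple of $a_w$ on the first batch that samples arm $w$. For the converse, apply Theorem 1(b) along a subsequence realizing the lower limit of the relative width. This gives $\liminf\mathbb E[\hat s/s^\circ]\ge1/(b_gs_g)$ under each $g$. ∎

### B.2 Proof of Theorem 3

**Tables.** Run the menu on $T-\lfloor\sqrt T\rfloor$ periods, with unit-variance Gaussian arms of means $h/\sqrt T$. Partition the line at the first $r$ nonzero rationals in a fixed enumeration. A *situation* is a non-leaf node of the menu, together with the cells containing all score coordinates observed so far. The situations form a rooted tree, with $M$ nodes say.

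A *table* $\mathsf t$ assigns to each situation the index, in $\{0,\dots,D-1\}$, of the next batch. Here $D$ is the largest number of children in the menu. If $r\to\infty$, every fixed schedule and every switching design is eventually a table.

Number the situations in depth-first preorder by $i(s)$. Number them again by $j(s)$, with the order of children reversed. Two situations, neither an ancestor of the other, appear in opposite orders. Hence

$$i(s')\le i(s)\text{ and }j(s')\le j(s)\iff s'\text{ is }s\text{ or an ancestor of }s.\tag{5}$$

**The design.** Let $r$ and an integer $\omega$ tend to infinity so slowly that $2\omega^{2M+1}\le\sqrt T$. In situation $s$, the design $\pi_T$ brings the sample sizes of the two extra arms up to $\omega^{2i(s)+1}$ and $\omega^{2j(s)+1}$. It rounds their sample means to $i(s)$ and $j(s)$ places in base $\omega$, and adds the two last digits modulo $D$. It runs the batch with that index, or index zero if there is no such batch. Periods left over at the end go to arm 1.

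**A prior for each table.** Given $\mathsf t$, draw $x_1,\dots,x_M$ independently and uniformly from $\{0,\dots,D-1\}$, and set $y_{j(s)}=\mathsf t(s)-x_{i(s)}\bmod D$. Let the extra arms be unit-variance Gaussian with means $\sum_ix_i\omega^{-i}$ and $\sum_jy_j\omega^{-j}$. We make three changes to the experiment. Each costs $o(1)$ in total variation, uniformly in $\mathsf t$.

1. Let decisions use the true digits, so that the design follows $\mathsf t$. When digit $i$ is read, the sampling error has standard deviation $\omega^{-i-1/2}$ and the later digits contribute $O(\omega^{-i-1})$. The number of readings is bounded, so all are correct with probability $1-o(1)$.
2. With $s$ the last situation visited, truncate the two means after digits $i(s)$ and $j(s)$. Given the digits and the data on the original arms, this shifts two Gaussian samples of fixed size, at a cost of $O(\omega^{-1/2})$.
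3. Give the leftover observations mean zero, at a cost of $O(T^{-1/4})$ for fixed $h$.

After the first change, the data on the original arms are independent of the digits. By (5), the retained digits include both members of a pair $(x_{i(s')},y_{j(s')})$ only if $s'$ was visited. They are therefore uniform subject only to the decisions actually taken. So the whole log can be simulated from the log on the menu, without knowing $\mathsf t$ or $h$.

**Conclusion.** Compose this simulation with a procedure that is asymptotically normal for $\{\pi_T\}$. Its normal error is uniform over $\mathcal P$, and so survives averaging over the priors. The composed procedure thus satisfies the hypothesis of Theorem 6(b). The resulting limits $B_g$ carry back to the original experiment, because total variation errors vanish. As in Corollary 2, the prior average of $\mathbb E[\hat s/s^\circ]$, for the table that follows $g$, has lower limit at least $1/(b_gs_g)$. For some $g$ this is at least $\rho^*$. ∎

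### B.3 Proof of Theorem 4

**Lemma 8.** *Let $u_t$ be determined by $W_t$ and the past, with $|u_t|\le\zeta$ and $\sum_tu_t^2\le1$. Put $M_t=\sum_{s\le t}u_s(Y_s-Q(W_s))/\sigma$ and $v_t=\sum_{s\le t}u_s^2$. Then $M_T+\sqrt{1-v_T}\,\xi$ is within $C\zeta^{1/4}$ of $\mathcal N(0,1)$ in Kolmogorov distance. For Gaussian outcomes it is exactly standard normal.*

*Proof.* For smooth $\phi$, put $\phi_v(x)=\mathbb E\phi(x+\sqrt{1-v}\,\xi)$. Then $\mathbb E\phi_{v_{t-1}}(M_{t-1})=\mathbb E\phi_{v_t}(M_{t-1}+u_t\xi)$. Given $W_t$ and the past, the increments $u_t\xi$ and $M_t-M_{t-1}$ have the same first two moments. Taylor expansion gives

$$|\mathbb E\phi_{v_t}(M_t)-\mathbb E\phi_{v_{t-1}}(M_{t-1})|\le C\|\phi'''\|_\infty\mathbb E|u_t|^3,$$

and the left side is zero in the Gaussian case. These errors sum to at most $C\zeta\|\phi'''\|_\infty$. Smoothing an indicator at scale $\zeta^{1/4}$ gives the result. ∎

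**Upper bound for (3).** Take either choice of $G$ from Section 3, and let $\varepsilon T\ge2$. We have $|\gamma_i|\le1/(T\sqrt\varepsilon)$, and the first $\lfloor\varepsilon T\rfloor$ slots give $\|\gamma\|_2^2\ge1/(4T)$. Apply Lemma 8 with $u_t=\gamma_i/\|\gamma\|_2$ when $Y_t$ enters slot $i$, and $u_t=0$ if it enters no slot. We may take $\zeta=2/\sqrt{\varepsilon T}$.

The studentized statistic differs from the variable in the lemma by $(\sigma/\hat\sigma-1)M_T$. Successive outcomes of an arm are i.i.d., so $\mathbb E(\sigma/\hat\sigma-1)^2$ and $\mathbb E(\hat\sigma/\sigma-1)^2$ are at most $C/(\varepsilon T)$. Also $\mathbb EM_T^2\le1$. By Cauchy–Schwarz and Markov's inequality, the normal error is at most $C(\varepsilon T)^{-1/8}$.

Next, $s^\circ=\sigma/(\sqrt T\,G(N_1/T))$. Therefore

$$\frac{\hat s}{s^\circ}=\frac{\hat\sigma}\sigma\sqrt T\,\|\gamma\|_2\le\frac{\hat\sigma}\sigma\Big(\int_0^1G'^2\Big)^{1/2}.$$

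For the treatment effect,

$$\int_0^1G'^2=2(1-\varepsilon)+\int_\varepsilon^{1-\varepsilon}\Big(\frac1{4x(1-x)}-1\Big)dx=1+\frac12\log\frac{1-\varepsilon}\varepsilon.$$

For the arm value, the integral is $1+\frac14\log(1/\varepsilon)$.

**Lower bound for two arms.** Fix $\varepsilon<x_1<\dots<x_J<1-\varepsilon$. Let schedule $j$ use arm 1 until time $x_jT$ and arm 2 afterwards. For large $T$, all designs on this menu belong to $\mathcal C(\varepsilon)$. Suppose an asymptotically normal sequence has relative width with lower limit $\rho<\infty$. Corollary 2 gives a plan with $\rho b_j\ge G(x_j)$.

By balance, the $j$th batch on arm 1 has weight $b_j-b_{j-1}$, where $b_0=0$. The last batch of schedule $J$ has weight $-b_J$. Let $F$ be the piecewise linear function with $F(0)=F(1)=0$ and $F(x_j)=\rho b_j$. The budget of schedule $J$ says exactly that $\int F'^2\le\rho^2$.

Let $\tilde G$ interpolate $G$ at the same points. It is concave, and $F-\tilde G$ is nonnegative and vanishes at both ends. Summation by parts gives $\int\tilde G'(F-\tilde G)'\ge0$, and so

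$$\rho^2\ge\int F'^2\ge\int\tilde G'^2.$$

Refining the grid makes the right side converge to $\int G'^2$.

**Three or more arms.** Fix $x\in(\varepsilon,1/2)$. Use arm 1 for a fraction $x$ of the sample, and then arm 2 for a fraction $x$. Schedule $g''$ now finishes on arm 3. The other two schedules use arm 1 for a further fraction $\frac12-x$. After that, $g$ finishes on arm 2 and $g'$ finishes on arm 3.

Balance on arm 1 gives $b_g=b_{g'}$, and balance on arm 2 gives $b_{g'}=b_{g''}$. The first two batches have weights $\pm b_{g''}$, so the budget gives $2b_g^2/x\le1$. Since $s_g=2$, Corollary 2 gives $\rho^2\ge1/(2x)$. Now let $x\downarrow\varepsilon$.

Conversely, the difference between the means of the first $\lceil\varepsilon T\rceil$ outcomes is asymptotically normal by Lemma 8. It has $\hat s\le\hat\sigma\sqrt{2/(\varepsilon T)}$, while $s^\circ\ge2\sigma/\sqrt T$. ∎

**Nonnegative weights.** In the last menu, delete $g''$ and let $g'$ finish on arm 1, so that only two arms are used. If all $c_v(1)\ge0$, then $b_g\le b_{g'}\le\sqrt x$. Hence $(b_gs_g)^{-2}\ge1/(4x)$, as claimed in Section 3.

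### B.4 Proof of Theorem 5

Put $n=\sum_{t\le T}\kappa t^{-\alpha}\asymp T^{1-\alpha}$ and $L=\alpha\log T$. Each $N_w$ dominates a sum of independent Bernoulli variables with total mean $n$, so $\mathbb P(N_w<n/2)\le e^{-n/8}$. If an arm in the target has fewer than $n/2$ observations, our procedures report $\hat\psi=0$ and $\hat s=(C_0T)^{-1/2}\le s^\circ$. This has a negligible effect on both error and width.

**Upper bound in (b).** Use (3) with $\varepsilon=n/(2T)$. By Section B.3, the error is $O(n^{-1/8})$. The squared width is at most $(1+o(1))L/4$ for $Q(1)$ and $(1+o(1))L/2$ for $\Delta$.

**Upper bounds in (a) and (c).** Let $\eta_1,\eta_2,\dots$ be the successive centered outcomes of an arm. We first show that

$$\mathbb E\max_{i\le T}\frac{|\eta_1+\dots+\eta_i|}{\sqrt i}\le C\sqrt{\log\log T}.\tag{6}$$

By symmetrization, we may insert random signs at the cost of a factor 2. Put $\Gamma^2=\sup_k2^{-k}\sum_{j\le2^k}\eta_j^2$, and note that $\mathbb E\Gamma^2\le\sigma^2+\sqrt{C_0}\sum_k2^{-k/2}\le C$. Given the outcomes, the inequalities of Lévy and Hoeffding show that the signed partial sums up to $2^k$ exceed $\lambda2^{k/2}\Gamma$ in absolute value with probability at most $4e^{-\lambda^2/2}$. A union bound over $k\le\lceil\log_2T\rceil$, integrated in $\lambda$, gives (6).

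Now take $\hat s=rs^\circ/\sigma$, which is observable, and $\hat\psi=\sum_wa_w\bar Y(w)+\hat s\xi$, where $\bar Y(w)$ is the sample mean. The studentized statistic is $\xi$ plus an independent term. By (6), that term has expected absolute value at most $C\sqrt{\log\log T}/r$, and this also bounds its contribution to the normal error. Choose $r$ to be a large multiple of $\sqrt{\log\log T}/\delta$.

**Preliminaries for the lower bounds.** All arms are now Gaussian with unit variance. To *favor* an arm is to hold every other arm at the floor. Fix a procedure with normal error at most $\delta$ and relative width $\rho$, and write $Z$ for its studentized statistic.

Let $f$ clip its argument to $[-R,R]$, where $R>1$. Integration by parts gives, under every design and law,

$$|\mathbb Ef(Z)|\le2R\delta,\qquad\mathbb Ef(Z)^2\le1+2R^2\delta.\tag{7}$$

For $\theta>0$ and an event $E\subset\{|Z|\le R-1\}$, Cauchy–Schwarz gives

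$$\mathbb E\big[1_E\,|f(Z\pm\theta/\hat s)-f(Z)|\big]\ge\mathbb E\big[1_E\min(1,\theta/\hat s)\big]\ge\frac{\mathbb P(E)^2}{1+\mathbb E[1_E\hat s]/\theta}.\tag{8}$$

**Lower bounds in (a) and (b).** We build an adaptive design which, when $\psi=0$, imitates a mixture of fixed designs with $\psi>0$.

*Step 1: the alternatives.* Let $q=1$ for $Q(1)$ and $q=2$ for $\Delta$. Put $t_j=nL^2e^{(j-1)/L}$ for $1\le j\le J$, where $J$ is the last index with $t_J\le T/L$. Then $J\sim L^2$.

The *base* schedule favors arm 1 in the first half and arm 2 in the second. Schedule $(1,j)$ leaves it after $\lfloor t_j\rfloor$ periods and favors arm 2 from then on. If $q=2$, schedule $(2,j)$ leaves it $\lfloor t_j\rfloor$ periods into the second half and favors arm 1 from then on. Index these schedules by $k=1,\dots,qJ$ in order of departure. Couple their logs to agree with the base until departure.

Let $P_0$ have all means zero. Fix $m>0$, and put $\theta_j=m/\sqrt{t_j}$. For $k=(1,j)$, let $P_k$ have $Q(1)=\theta_j$. For $k=(2,j)$, let it have $Q(2)=-\theta_j$. All other means are zero, so $\psi=\theta_j$.

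Let $\ell_k$ be the likelihood ratio of $P_k$ to $P_0$ for the outcomes of the shifted arm that are observed while it is favored. It is known at the departure time. The remaining outcomes of that arm number at most $n$ in expectation. By Pinsker's inequality, $\ell_k\,dP_0$ is within $\theta_j\sqrt n/2\le m/(2L)$ of $P_k$ in total variation under schedule $k$.

Let $F_k$ and $F_*$ be the values of $f(\hat\psi/\hat s)$ on schedule $k$ and on the base. Under schedule $k$, with probability $1-o(1)$ uniformly in $k$, the shifted arm has at least $(1-o(1))t_j$ observations and the other of arms 1 and 2 has at least $T/3$. On this event $s^\circ\le(1+o(1))/\sqrt{t_j}$. Intersect it with $\{|Z|\le R-1\}$, and use $\hat\psi/\hat s=Z+\theta_j/\hat s$ in (7) and (8). With $p_R=\mathbb P(|\xi|\le R-1)$, we get

$$\mathbb E_0[\ell_kF_k]\ge\frac{(p_R-o(1))^2}{1+(1+o(1))\rho/m}-2R\delta-\frac{Rm}L.\tag{9}$$

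The $o(1)$ terms do not depend on $k$ or $m$.

*Step 2: the mixture.* Let $\Lambda_k=(qJ)^{-1}\sum_{l\le k}\ell_l$ and $\Lambda=\Lambda_{qJ}$. Ratios from different halves are independent. Within one half, conditioning on the assignments gives

$$\mathbb E_0[\ell_{(w,j)}\ell_{(w,j')}]\le\exp\big(m^2e^{-|j-j'|/(2L)}\big)\le1+(e^{m^2}-1)e^{-|j-j'|/(2L)}.$$

Hence $\mathbb E_0\Lambda=1$, and

$$V:=\operatorname{Var}_0\Lambda\le(e^{m^2}-1)\frac{1+4L}{qJ}=(4+o(1))\frac{e^{m^2}-1}{qL}.\tag{10}$$

*Step 3: the imitating design.* Draw $U$ uniformly from $[0,2]$. Follow the base, and depart on the first schedule $k$ with $\Lambda_k\ge U$, if there is one. Given the coupled logs, this design follows schedule $k$ with probability $(\Lambda_k\wedge2-\Lambda_{k-1}\wedge2)/2$, and the base with probability $(1-\Lambda/2)_+$.

These numbers differ from $\ell_k/(2qJ)$ and $1-\Lambda/2$ by a total of $(\Lambda-2)_+\le(\Lambda-1)^2/4$. Applying (7) to this design under $P_0$ gives

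$$\frac1{2qJ}\sum_k\mathbb E_0[\ell_kF_k]+\mathbb E_0\big[(1-\Lambda/2)F_*\big]\le2R\delta+\frac{RV}4.$$

By (7) for the base and Cauchy–Schwarz,

$$\mathbb E_0[(2-\Lambda)F_*]\ge-2R\delta-\sqrt{V(1+2R^2\delta)}.$$

Combining these inequalities with (9),

$$\frac{(p_R-o(1))^2}{1+(1+o(1))\rho/m}\le8R\delta+\frac{Rm}L+\frac{RV}2+\sqrt{V(1+2R^2\delta)}.\tag{11}$$

*Step 4: choosing $m$ and $R$.* For (a), take $R=2$ and $m^2=(1-2\beta)\log L$. By (10), $V=O(L^{-2\beta})$, so the right side of (11) is $O(\delta)$. Thus $\rho\gtrsim m/\delta$.

For (b), keep $m$ and $R$ fixed. The first three terms on the right of (11) are $o(L^{-1/2})$, so

$$\liminf\frac\rho{\sqrt L}\ge\frac{\sqrt q}2\cdot\frac{p_R^2\,m}{\sqrt{e^{m^2}-1}}.$$

Letting $m\to0$ and $R\to\infty$ gives $\liminf\rho^2/L\ge q/4$.

**Lower bound in (c).** Favor arm 1 in the first half. In the second half, let $g$ favor arm 2 and $g'$ favor arm 3. Put $\theta=T^{-1/2}$, $R=3$ and $\delta'=\delta+\sqrt{n/T}$. Consider laws with $Q(1)=x\theta$, $Q(2)=y\theta$ and all other means zero, where $|x|,|y|\le2$.

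Give mean zero to every outcome observed while its arm is not favored. By Pinsker's inequality this costs $O(\sqrt{n/T})$ in total variation. The first-half log $H$ then has density $\ell_x=\exp(xS-x^2M/2)$ relative to $P_0$. Here $S$ is $\theta$ times the sum of the first-half outcomes of arm 1, and $M\le1/2$ is their number divided by $T$.

For $d\in\{0,1\}$, consider the conditional mean of $f((\hat\psi-d\theta)/\hat s)$ given $H$. Call it $u_{d,y}$ under $g$ and $u'_d$ under $g'$. Neither depends on $x$, and $u'_d$ does not depend on $y$.

When $x-y=d$, the argument of $f$ is the studentized statistic. Apply (7) to $g'$, and to the design that follows $g$ with probability $p(H)$ and $g'$ otherwise. This gives

$$\mathbb E_0[\ell_xu'_d]=O(\delta'),\qquad\mathbb E_0\big[\ell_x\,p\,(u_{d,y}-u'_d)\big]=O(\delta').$$

We use these relations three times, for each $d$.

1. The first, with $x=0$ and $y=-d$, gives $\mathbb E_0u'_d=O(\delta')$.
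2. In the second, take $y=1$, $x=1+d$ and $p=1\{S\ge0\}/(e\ell_x)$.
3. In the second, take $y=-2$, $x=-2+d$ and $p=1\{S<0\}/(e\ell_x)$.

Both choices of $p$ lie in $[0,1]$, since $xS\ge0$ on their supports and $x^2M/2\le1$. Adding the results, and subtracting the case $d=1$ from the case $d=0$, gives

$$\mathbb E_0\big[1\{S\ge0\}(u_{0,1}-u_{1,1})\big]+\mathbb E_0\big[1\{S<0\}(u_{0,-2}-u_{1,-2})\big]=O(\delta').$$

Both integrands are nonnegative because $f$ is nondecreasing. Keep only the first, and use $\ell_1\le e$ on $\{0\le S\le1\}$. Returning to the unmodified model, under schedule $g$ with $x=y=1$ we obtain

$$\mathbb E\big[1\{0\le S\le1\}\,\big(f(Z)-f(Z-\theta/\hat s)\big)\big]=O(\delta').$$

Under this law $S\xrightarrow d\mathcal N(\frac12,\frac12)$ and $s^\circ/\theta\to2$ in probability. So the event $\{0\le S\le1,\ |Z|\le2,\ s^\circ\le3\theta\}$ eventually has probability at least $0.4$. By (8), $0.16/(1+3\rho)=O(\delta')$. Since $\delta'\to0$ and $\delta'\asymp\delta+T^{-\alpha/2}$, this proves (c). ∎
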